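\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Exact and stable intermediate level statistics\\
in a circular ensemble with random phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unitary matrices whose elements decay as the inverse distance from the
diagonal are expected to have level statistics that are neither Dyson's nor
Poisson's. We consider the Floquet matrix of a rotor with independent uniform
phases and a sawtooth kick of height $2\pi a$. For every $0<a<1$ we prove that
its unfolded eigenphases converge to a gas of hard rods of length $a$, as
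predicted by Bogomolny, Giraud and Schmit. The limiting number variance grows
linearly with slope $(1-a)^2$. The limit is unchanged when the matrix is
multiplied by any deterministic short-range unitary matrix sufficiently close
to the identity, the allowed distance being independent of the matrix size.
In particular it is unchanged by a small smooth deformation of the kick.
\end{abstract}
\newpage

The eigenphases of the Floquet matrix of a chaotic quantum system are expected
to repel like those of Dyson's circular ensemble \cite{Dyson}, and to become a
Poisson sequence when the eigenvectors are localized. On the border between
the two regimes a third behavior is seen numerically \cite{Shklovskii}.
Neighboring levels still repel, but the variance of the number of levels in a
long interval grows linearly, with a slope between zero and one. Muttalib and
Ismail \cite{MI} looked for a solvable unitary ensemble showing this behavior
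as a function of one parameter, and hoped that its predictions would not
depend on the model chosen. Lacking a microscopic model, they inserted a
one-body weight into Dyson's distribution and obtained a linear term from an
approximate treatment of the resulting kernel.

The natural microscopic candidates are matrices whose elements decay as the
inverse distance from the diagonal \cite{Levitov,Mirlin}, for instance Floquet
matrices of rotors with a singular kick \cite{GMO,BS,GW,CL}. They have been
studied by perturbation theory, by field theory, numerically, and by analogy
with solvable invariant ensembles \cite{MNS,KM}. The work closest to ours is
that of Bogomolny, Giraud and Schmit \cite{BGS}. They observed that for a
sawtooth kick the Floquet matrix is the Lax matrix of the compact
Ruijsenaars--Schneider system \cite{Ruijsenaars}, with the particles at equally
spaced positions. If the positions are instead averaged with the Liouville
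measure, the action-angle map gives the eigenvalue distribution exactly. They
predicted, and checked numerically, that the same local statistics hold at
fixed positions. On the rigorous side, Poisson statistics are known in
localized regimes \cite{Minami,FZ}. Intermediate limits are known when the
disorder decays in space or the localization length is tuned to the size of
the system \cite{KS,KVV,GR}. We know of no earlier proof that identifies the
limit for an inverse-distance lattice model at fixed coupling, or shows that
such a limit is stable.

In this paper we prove the prediction of \cite{BGS} in the range in which the
slope of the number variance falls from one to zero. We also prove that the
limit survives all sufficiently small short-range perturbations, which need
not preserve integrability. The reason is that eigenvectors of nearby levels
are almost proportional to each other at short distances, so that the spacings
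do not respond to short-range changes of the matrix.

Let us begin with the rotor. It has $N$ states $x\in\mathbb Z/N\mathbb Z$, and
its Floquet matrix is
\begin{equation}\label{rotor}
U_{xy}=\frac1N\sum_{k=0}^{N-1}e^{ip_k(x-y)}\,e^{iap_k+iV(p_k)}\,e^{i\phi_y},
\qquad p_k=\frac{2\pi k}{N}.
\end{equation}
The phases $\phi_y$ are independent and uniform, and $V$ is smooth, real and
$2\pi$-periodic. The kick $ap+V(p)$ jumps by $2\pi a$ at $p=0$. Take $V=0$ for
the moment. At $a=0$ the levels are independent, and at $a=1$ the matrix is a
weighted cyclic shift with equally spaced levels. In between we have, up to a
diagonal conjugation and an overall phase,
\begin{equation}\label{saw}
U_{xy}=\frac{\sin\pi a}{N\sin[\pi(x-y+a)/N]}\;e^{i\phi_y}.
\end{equation}

We will solve a more general model which contains this one. Fix $0<a<1$ and
put $\Delta=2\pi/N$. Let $q_1<\dots<q_N$, extended by $q_{x+N}=q_x+2\pi$, be
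such that the arcs $[q_x,q'_x]$ with $q'_x=q_x+a\Delta$ are disjoint. For
$1\le x,y\le N$ define
\begin{equation}\label{S}
S_{xy}=\frac{\alpha_x\beta_y}{\sin\frac{q'_x-q_y}{2}},
\end{equation}
where the positive numbers $\alpha_x,\beta_x$ are given by
\[
\alpha_x^2=\sin\frac{a\Delta}2\prod_{y\ne x}
\frac{\sin\frac{q'_x-q_y}2}{\sin\frac{q_x-q_y}2},\qquad
\beta_x^2=\sin\frac{a\Delta}2\prod_{y\ne x}
\frac{\sin\frac{q_x-q'_y}2}{\sin\frac{q_x-q_y}2}.
\]
We will see that $S$ is orthogonal. We call $q$ {\it $M$-regular} if
\[
|q_x-x\Delta|\le M\Delta,\qquad q_{x+1}-q_x\ge(a+1/M)\Delta
\qquad\mbox{for all }x.
\]
The general model is
\begin{equation}\label{model}
U=WSZ,\qquad Z=\diag(e^{i\phi_x}),\qquad W=e^{iB},
\end{equation}
where $B$ is a deterministic Hermitian matrix with
\begin{equation}\label{B}
|B_{xy}|\le\epsilon\,(1+|x-y|)^{-8}.
\end{equation}
Here and below $|x-y|$ is the distance on the ring. For $q_x=x\Delta$ and
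$B=0$ this is (\ref{saw}). Conjugation by a diagonal unitary matrix preserves
(\ref{B}), so the model includes (\ref{rotor}) whenever $\|V\|_{C^8}$ is small.
We denote the eigenvalues of $U$ by $\lambda_j=e^{i\theta_j}$, with
$-\pi<\theta_j\le\pi$, and the normalized eigenvectors by $\psi_j$.

\stmt{Theorem}{Let $0<a<1$ and $M\ge1$. There is
$\epsilon=\epsilon(a,M)>0$ such that the following holds for every sequence of
$M$-regular $q$ and every sequence of $B$ satisfying {\rm(\ref{B})}. As
$N\to\infty$, the point process $\{N\theta_j/2\pi\}$ converges in distribution
to the stationary renewal process whose independent spacings have density
\begin{equation}\label{rods}
p(s)=\frac1{1-a}\exp\Big(-\frac{s-a}{1-a}\Big),\qquad s\ge a.
\end{equation}
The empirical distribution of the $N$ unfolded spacings converges weakly to
{\rm(\ref{rods})} in probability. The variance of the number of levels in an
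interval of length $s$ converges to a limit $\Sigma^2(s)$, and
$\Sigma^2(s)=(1-a)^2s+O(1)$ as $s\to\infty$. Finally,
$N^{-1}\E\sum_{j,x}|\psi_j(x)|^4\to0$.}

We first derive a Hardy inequality for $U$, valid for all values of the phases
(Lemma 1). We then use the randomness to improve it at short distances (Lemmas
2--5). The improvement shows that the limit depends neither on $B$ nor on $q$
(Lemma 6), and we identify the limit by a suitable choice of $q$. Throughout,
$q$ is $M$-regular unless stated otherwise, $N$ is large, and $\epsilon\le1$.
The constants $C,c>0$, and those implied by $\asymp$, depend only on $a$ and
$M$. Inner products are antilinear in the first argument, $e_x$ are the
coordinate vectors, and $u_j(x)=|\psi_j(x)|^2$.

The algebra of $S$ is contained in the function
\begin{equation}\label{R}
R(w)=\prod_y\frac{\sin\frac{w-q'_y}2}{\sin\frac{w-q_y}2}
=\cos\pi a-\sum_y\beta_y^2\cot\frac{w-q_y}2 .
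\end{equation}
The second form follows by comparing residues and the limits
$R(\pm i\infty)=e^{\pm i\pi a}$. For a vector $\xi$ put
\[
f_\xi(w)=h_w^T\xi,\qquad (h_w)_y=\frac{\beta_y}{\sin\frac{w-q_y}2},
\]
so that $(S\xi)_x=\alpha_xf_\xi(q'_x)$. The function $f_\xi f_{\xi'}/R$ is
$2\pi$-periodic and vanishes at $\pm i\infty$. Its residues show that it
differs by a constant from
\[
\sum_x(S\xi)_x(S\xi')_x\cot\frac{w-q'_x}2-\sum_y\xi_y\xi'_y\cot\frac{w-q_y}2 .
\]
Letting $w\to\pm i\infty$, we find that the constant is zero and that $S$ is
orthogonal. Thus, with $k_w(t)=\frac\Delta2\cot\frac{w-t}2$,
$K_w=\diag k_w(q_y)$ and $K'_w=\diag k_w(q'_y)$,
\begin{equation}\label{star}
S^TK'_wS-K_w=\frac{\Delta}{2R(w)}\,h_wh_w^T .
\end{equation}

Now fix a site $x$. We use the following functions of $y$, which we also regard
as diagonal matrices:
\[
r=1+|x-y|,\qquad \omega_\ell=\frac{\ell}{\ell+r}\quad(1\le\ell\le N).
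\]
To the scale $\ell$ we attach the two points $w=q_x\pm i\ell\Delta$. By the
product in (\ref{R}), $\vartheta_w=\arg R(w)$ is $\pm\pi$ times the harmonic
measure of $\bigcup_y[q_y,q'_y]$ seen from $w$. By regularity,
$\vartheta_w=\pm\pi a+O(1/\ell)$. By the sum in (\ref{R}),
$|\im R(w)|=\frac12\sinh(\ell\Delta)\|h_w\|^2$. Introduce the unit vectors
$v_w=Z^*h_w/\|h_w\|$ and put $\tilde K_w=WK'_wW^*$. Then (\ref{star}) becomes
\begin{equation}\label{comm}
U^*\tilde K_wU-K_w=\gamma_w\,v_wv_{\bar w}^*,\qquad
|\gamma_w|=\frac{\Delta|\sin\vartheta_w|}{\sinh(\ell\Delta)} .
\end{equation}
We always have $|\gamma_w|\le1/\ell$, and $|\gamma_w|\ge c/\ell$ once
$\ell\ge C$.

The matrix $W$ is controlled as follows. Call a positive diagonal matrix
$\sigma$ {\it slow} if $\sigma_y\le(1+|y-y'|)^2\sigma_{y'}$ for all $y,y'$.
Constant multiples of $1$, $1/r$, $\omega_\ell$, $\omega_\ell^2$ and
$\omega_\ell/r$ are slow. If $\sigma,\sigma'$ are slow and $D$ is diagonal with
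$|D_{y+1}-D_y|\le C\sigma_y\sigma'_y$, then
\begin{equation}\label{slow}
\|\sigma W^{\pm1}\sigma^{-1}\|\le C,\qquad
\|\sigma^{-1}(WDW^*-D)\sigma'^{-1}\|\le C\epsilon .
\end{equation}
Indeed, the exponential series gives
$|(W-1)_{yy'}|\le C\epsilon(1+|y-y'|)^{-8}$, and
$|D_y-D_{y'}|\le C(1+|y-y'|)^5\sigma_y\sigma'_{y'}$. Both bounds follow from
Schur's test, after writing $WDW^*-D=[W,D]W^*$.

Our first estimate is a positive commutator argument in the manner of Mourre
\cite{Mourre}. The multiplier is chosen singular at $x$, which removes the
term of rank one in (\ref{star}).

\stmt{Lemma 1}{Let $\epsilon$ be small enough. For all phases, all
$|\lambda|=1$ and all vectors $\Theta$ with $\Theta_x=0$, the vector
$g=(U-\lambda)\Theta$ satisfies
\begin{equation}\label{hardy}
\|\Theta/r\|\le C\|g\|.
\end{equation}
Moreover, for $1\le\ell\le N$ and $w=q_x+i\ell\Delta$,
\begin{equation}\label{hardyloc}
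\|\omega_\ell\Theta/r\|^2\le C\|\omega_\ell g\|^2
+\frac C\ell\,|\langle v_w,\Theta\rangle|\,|\langle v_{\bar w},\Theta\rangle| .
\end{equation}}

\noindent{\it Proof.} Consider
\[
\chi(t)=k_{q_x}(t)-\re k_w(t)=\frac\Delta2\cot\frac{q_x-t}2\cdot
\frac{\sinh^2(\ell\Delta/2)}{\sinh^2(\ell\Delta/2)+\sin^2\frac{q_x-t}2}.
\]
Differentiation shows that $\chi$ increases on $(q_x,q_x+2\pi)$, with
$\Delta\chi'(t)\asymp\omega_\ell^2/r^2$ when $t$ is at distance
$\asymp r\Delta$ from $q_x$ on the circle. Put $X'_y=\chi(q'_y)$ for all $y$,
$X_y=\chi(q_y)$ for $y\ne x$, and $X_x=0$. For $y\ne x$ every point of
$[q_y,q'_y]$ is at distance $\asymp r\Delta$ from $q_x$. Therefore
\[
X'_y-X_y\ge c\,\frac{\omega_\ell^2}{r^2}\ \ (y\ne x),\qquad
|X'_y|\le C\frac{\omega_\ell^2}{r},\qquad
|X'_{y+1}-X'_y|\le C\frac{\omega_\ell^2}{r^2}.
\]
For $y=x-1$ the third bound follows from the second. With $\tilde X=WX'W^*$,
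(\ref{slow}) gives
\begin{equation}\label{pos}
\langle\Theta,(\tilde X-X)\Theta\rangle\ge(c-C\epsilon)\|\omega_\ell\Theta/r\|^2 .
\end{equation}
Evaluate the quadratic form (\ref{star}) on $Z\Theta$ and let its parameter
tend to $q_x$. The right side tends to zero, because $\Theta_x=0$ and $R$ has a
pole at $q_x$. Subtracting the real part of the form (\ref{comm}), we get
\[
\langle U\Theta,\tilde XU\Theta\rangle-\langle\Theta,X\Theta\rangle
=-\re\big[\gamma_w\langle\Theta,v_w\rangle\langle v_{\bar w},\Theta\rangle\big].
\]
Insert $U\Theta=\lambda\Theta+g$. By (\ref{slow}), the terms containing $g$ are
bounded by $C\|\omega_\ell\Theta/r\|\,\|\omega_\ell g\|+C\|\omega_\ell g\|^2$.
Together with (\ref{pos}) this proves (\ref{hardyloc}). The same argument with
$\chi=k_{q_x}$, and with $1$ in place of $\omega_\ell$, proves (\ref{hardy}).
\done

Applying (\ref{hardy}) to $\psi_j-\psi_j(x)e_x$, we obtain
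\begin{equation}\label{harnack}
\sum_y u_j(y)/r^2\le Cu_j(x).
\end{equation}
Hence no eigenvector has a zero component, and all eigenvalues are simple.
For $j\ne k$ we will also use the choice
\begin{equation}\label{wedge}
\Theta=\psi_j(x)\psi_k-\psi_k(x)\psi_j,\qquad\lambda=\lambda_j,\qquad
g=(\lambda_k-\lambda_j)\psi_j(x)\psi_k .
\end{equation}
Here $\|\Theta\|\ge|\psi_j(x)|$, so (\ref{hardy}) shows that
\begin{equation}\label{sep}
|\lambda_j-\lambda_k|\ge c/N .
\end{equation}

Given $\lambda=e^{i\theta}$, write the eigenvalue equation as
\begin{equation}\label{eig}
Z\psi=\lambda(WS)^*\psi ,
\end{equation}
and omit its row $x$, the only one containing $\phi_x$. The two sides of
(\ref{eig}) have equal norm. So for any solution of the remaining rows, the two
sides of row $x$ have equal modulus. A solution with $\psi(x)=0$ is then an
eigenvector and must vanish. Thus the remaining rows have exactly one solution
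with $\psi(x)=1$, and exactly one value of $\phi_x$ makes $\lambda$ an
eigenvalue. We call it the {\it tuned} value. We write $\PP^{x,\theta}$ for the
law under which $\phi_x$ is tuned and the other phases are independent and
uniform. Since $\partial\theta_j/\partial\phi_x=u_j(x)>0$, a change of variables
gives the spectral averaging formula (compare \cite{SW})
\begin{equation}\label{palm}
\E\sum_ju_j(x)H(\theta_j,\phi)=\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\,
\E^{x,\theta}H(\theta,\phi),\qquad H\ge0 .
\end{equation}

We now turn to the density of levels on intermediate scales. For
$0<\eta\le1/2$ put
\[
\zeta=(1-\eta)\bar\lambda,\qquad F=\frac{1+\zeta U}{1-\zeta U}.
\]
Then $\re F$ is a Poisson kernel in $U$, and
$0\le\re F\le\min(2/\eta,\,4\eta|U-\lambda|^{-2})$. The next bound holds for
any ensemble with random phases. Its last step is the rank-one argument of
\cite{CGK}.

\stmt{Lemma 2}{Let $U=S_0Z$ with $S_0$ any deterministic unitary matrix. For
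every deterministic real diagonal $Y$,
\[
\E\,|\Tr Y(F-1)|^2\le 8\Tr Y^2/\eta .
\]}

\noindent{\it Proof.} Expand
$\log\det(1-\zeta U)=\sum_\nu c_\nu e^{i\nu\cdot\phi}$, where $\nu$ runs over
nonzero vectors of nonnegative integers. Differentiating in $\phi_y$ gives
$F_{yy}-1=-2\sum_\nu\nu_yc_\nu e^{i\nu\cdot\phi}$. We have
$(\sum Y_y\nu_y)^2\le(\sum Y_y^2\nu_y)(\sum\nu_y)$, so Parseval's identity
yields
\[
\E\,|\Tr Y(F-1)|^2\le2\sum_yY_y^2\;\E\big[(\re F_{yy}-1)\Tr\re F\big].
\]
The nonnegative variable $\re F_{yy}$ has mean one with respect to $\phi_y$
alone. When $\phi_y$ changes, the eigenvalues interlace, so $\Tr\re F$ changes
by at most $2/\eta$. We may subtract from $\Tr\re F$ its value at $\phi_y=0$,
and each expectation on the right is then at most $4/\eta$. \done

It follows that the eigenvectors are not localized. The mechanism is
Levitov's \cite{Levitov}: every length scale supplies resonances of comparable
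total weight.

\stmt{Lemma 3}{As $N\to\infty$, $\E\sum_ju_j(x)^2\to0$, uniformly in $x$, $q$
and $B$.}

\noindent{\it Proof.} Fix $\theta$, take all phases uniform, and put
$\psi=(1-\lambda U^*)^{-1}e_x$. This vector solves (\ref{eig}) off row $x$, so
it is proportional to the eigenvector of the tuned matrix. By (\ref{palm}) it
suffices to show that $|\psi(x)|/\|\psi\|\to0$ in probability. If
$\hat\phi_x$ is the tuned value, row $x$ gives
$\psi(x)=(1-e^{i(\hat\phi_x-\phi_x)})^{-1}$. The law of this variable does not
depend on $N$. On the other hand, by (\ref{harnack}),
\[
\|\psi\|^2=\sum_j\frac{u_j(x)}{|\lambda-\lambda_j|^2}
\ge c\sum_y\frac1{r^2}\sum_j\frac{u_j(y)}{|\lambda-\lambda_j|^2}.
\]
Fix a large $\kappa$, and consider the shells $\ell<r\le2\ell$, where $\ell$ is
a power of two with $2\kappa\le\ell\le N/4$. Each has $2\ell$ sites. Take
$\eta=\kappa/\ell$. By Lemma 2, the sum of $\re F_{yy}$ over the shell is at
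least $\ell$, except with probability $16/\kappa$. When this lower bound holds,
the shell contributes at least $c\ell^{-2}\cdot\ell/\eta=c/\kappa$ to
$\|\psi\|^2$. With probability at least $1-32/\kappa$, half or more of the
shells do so. Their number tends to infinity with $N$, and $\kappa$ is
arbitrary. Hence $\|\psi\|\to\infty$ in probability. \done

To make use of (\ref{hardyloc}) we need to know that the vectors $v_w$ have
some spectral weight close to $\lambda$.

\stmt{Lemma 4}{Let $\epsilon$ be small enough. For every $\delta>0$ there are
$\kappa,c_\delta,\ell_0>0$, depending only on $a,M,\delta$, such that the
following holds for all $x,\theta$, all $\ell_0\le\ell\le N$ and
$w=q_x\pm i\ell\Delta$. If $\Pi_\ell$ is the spectral projection of $U$ onto
$\{\mu:|\mu-e^{i\theta}|\le\kappa/\ell\}$, then
\[
\PP^{x,\theta}\big(\|\Pi_\ell v_{\bar w}\|^2\ge c_\delta/\ell\big)\ge1-\delta .
\]}

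\noindent{\it Proof.} Write $v=v_{\bar w}$ and $\vartheta=\vartheta_w$. The
function $d(t)=\sin\frac{t-\bar w}2\big/\sin\frac{t-w}2$ is periodic and has
modulus one for real $t$. Put $D=\diag d(q_y)$ and $D'=\diag d(q'_y)$. If
$f_\xi(w)=0$, comparison of residues gives $d\,f_\xi=f_{D\xi}$, and so
$SD\xi=D'S\xi$. The unitary matrix $S^TD'^{-1}SD$ is therefore the identity on
$h_{\bar w}^\perp$. Its determinant is $R(w)/R(\bar w)=e^{2i\vartheta}$. It
follows that
\[
U\big[1+(e^{2i\vartheta}-1)vv^*\big]=D^{-1}TUD,\qquad T=DWD'^{-1}W^* .
\]
Taking determinants, and writing ${\cal F}(\eta)=\langle v,Fv\rangle$, we get
\[
Q(\zeta):=\frac{\det(1-\zeta TU)}{\det(1-\zeta U)}
=e^{i\vartheta}(\cos\vartheta-i{\cal F}\sin\vartheta).
\]
Consequently
\begin{equation}\label{ReF}
\re{\cal F}=|Q|\,\frac{\sin(\vartheta-\arg Q)}{\sin\vartheta}.
\end{equation}

We first estimate $Q$ when all phases are uniform. As a function of $\zeta$ in
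the unit disc, $Q$ takes values in a half-plane bounded by a line through the
origin, and $Q(0)=1$. Thus $\log Q$ is analytic with $|\arg Q|\le\pi$. Its real
and imaginary parts have the same mean square on circles. The law of $U$ is
invariant under multiplication by a phase, so
\begin{equation}\label{mod}
\E\log^2|Q|\le\pi^2 .
\end{equation}

For the argument, put $\sigma=\omega_\ell/\sqrt\ell$ and $T_0=DD'^{-1}$. Then
$\|\sigma\|^2\le1/\ell$, $\Tr\sigma^2\le C$ and $\Tr\sigma^4\le C/\ell$. Since
$|d'(t)|$ is a Poisson kernel, the increments of $d$ over distances $O(\Delta)$
near $q_y$ are $O(\sigma_y^2)$. Using (\ref{slow}),
\[
\|\sigma^{-1}(T_0-1)\sigma^{-1}\|\le C,\qquad
\|\sigma^{-1}(T-T_0)\sigma^{-1}\|\le C\epsilon .
\]
For large $\ell$ the logarithmic series then gives $T=e^{iY}$ and
$T_0=e^{iY_0}$, with $Y$ Hermitian, $Y_0$ real diagonal, and
\[
\|Y\|\le C/\ell,\qquad|Y_0|\le C\sigma^2,\qquad
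\pm(Y-Y_0)\le C(\epsilon+1/\ell)\sigma^2 .
\]
Let $F_s$ be the matrix $F$ built from $e^{isY}U$. Differentiating the
determinant in $s$,
\[
\arg Q=-\frac12\int_0^1\Tr Y(\re F_s-1)\,ds .
\]
We apply Lemma 2 to the contribution of $Y_0$. The contribution of $Y-Y_0$ to
the integrand is at most $C(\epsilon+1/\ell)\Tr\sigma^2(\re F_s+1)$ in modulus,
and we apply Lemma 2 to $\sigma^2$. The result is
\begin{equation}\label{arg}
|\arg Q|\le C(\epsilon+1/\ell)+\Xi,\qquad\E\,\Xi^2\le\frac C{\ell\eta}.
\end{equation}
We choose $\epsilon$ so that here $C\epsilon\le\frac\pi{10}\min(a,1-a)$.

Next we show that tuning $\phi_x$ has little effect. For complex $s$ with
$|s|\,\|Y\|\le\eta$ we have $\|\zeta e^{isY}\|<1$. So $\det(1-\zeta e^{isY}U)$
is an affine function of $e^{i\phi_x}$ without zeros in the closed unit disc.
The logarithm of the ratio of its values at two choices of $\phi_x$ is then
analytic in $s$, with imaginary part bounded by $\pi$. If $\ell\eta$ is large,
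the derivative of this logarithm on $0\le s\le1$ is at most $C/(\ell\eta)$.
Thus any change of $\phi_x$ changes $\log Q$ by at most $C/(\ell\eta)$.

Combine this with (\ref{ReF})--(\ref{arg}) and
$\vartheta=\pm\pi a+O(1/\ell)$. We obtain constants $\kappa_1,c_1,C_1>0$,
depending on $\delta$, such that
\[
\PP^{x,\theta}\big(c_1\le\re{\cal F}(\eta)\le C_1\big)\ge1-\delta/2
\qquad\mbox{for each }\eta\in[\kappa_1/\ell,1/2].
\]
Use this at $\eta=\kappa_1/\ell$ and at $\eta=\kappa/\ell$. Comparison of the
two Poisson kernels outside the spectral window gives
\[
\re{\cal F}(\kappa_1/\ell)\le\frac{2\ell}{\kappa_1}\|\Pi_\ell v\|^2
+C\frac{\kappa_1}{\kappa}\re{\cal F}(\kappa/\ell).
\]
Choose $\kappa$ so large that $C\kappa_1C_1/\kappa\le c_1/2$, and then
$\ell_0\ge2\kappa$. \done

The value of $\epsilon$ is now fixed. We come to the main estimate. Apart from
the effect of sources near $x$, the sum in the Hardy inequality is carried by
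long distances.

\stmt{Lemma 5}{For every $\delta>0$ there are $L$ and $C_\delta$, depending
only on $a,M,\delta$, such that the following holds for all $N\ge L$ and all
$x,\theta$. With $\PP^{x,\theta}$-probability at least $1-\delta$, every vector
$\Theta$ with $\Theta_x=0$ satisfies
\[
\sum_yr^{-5/2}|\Theta_y|^2\le\delta\|g\|^2+C_\delta\|\omega_Lg\|^2,
\qquad g=(U-e^{i\theta})\Theta .
\]}

\noindent{\it Proof.} We may assume $\|g\|=1$, so that $\|\Theta/r\|\le C$.
Apply Lemma 4 with $\delta/4$, and call a scale $\ell$ {\it good} if its event
holds for both signs of $w$. Applying (\ref{comm}) to $\Theta$ gives
\[
\gamma_w\langle v_{\bar w},\Theta\rangle v_w
=(\lambda U^*-1)K_w\Theta+\lambda U^*(\tilde K_w-K_w)\Theta+U^*\tilde K_wg .
\]
Near $q_y$ we have $|k_w|\le C/(\ell+r)$ and
$\Delta|\partial_tk_w|\le C/(\ell+r)^2$. We project with $\Pi_\ell$ and
estimate the last two terms by (\ref{slow}). At a good scale this gives, for
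both signs,
\begin{equation}\label{field}
\frac{|\langle v_{\bar w},\Theta\rangle|}{\sqrt\ell}\le C_\delta\Big(
\ell\,\|\Pi_\ell(U-\lambda)K_w\Theta\|
+\Big\|\frac{\ell\,\Theta}{(\ell+r)^2}\Big\|+\|\omega_\ell g\|\Big).
\end{equation}

It remains to find a good scale at which the first two terms are small. Let
$n\ge\ell_0$ be a large integer, and consider the scales
$n,n^2,\dots,L=n^{2n^2}$. Each fails to be good with probability at most
$\delta/2$. By Markov's inequality, at least $n^2$ of them are good with
probability at least $1-\delta$. On this event, divide the first $n^2$ good
scales into $n$ successive groups of $n$. To a group with smallest scale
$\ell_-$ and largest scale $\ell_+$ attach the set of sites
\[
{\cal A}=\{y:\ \ell_-/\sqrt n<r\le\ell_+\sqrt n\}.
\]
These sets are disjoint, so for one group
$\sum_{y\in\cal A}|\Theta_y|^2/r^2\le C/n$. For this group define
$b_y=k_{q_x}(q_y)\Theta_y$ if $r>\ell_+\sqrt n$, and $b_y=0$ otherwise. Then
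$\|b\|\le C$, and for every $\ell$ in the group
\begin{equation}\label{quiet}
\|K_w\Theta-b\|+\Big\|\frac{\ell\,\Theta}{(\ell+r)^2}\Big\|\le\frac C{\sqrt n}.
\end{equation}
To see this, use $|k_w|\le C/\ell$ for the sites nearer than $\cal A$,
$|k_w|\le C/r$ on $\cal A$, and $|k_w-k_{q_x}|\le C\ell/r^2$ beyond $\cal A$.

The vector $b$ does not depend on $\ell$ within the group. By the spectral
theorem and a geometric series,
\[
\sum_\ell\ell^2\|\Pi_\ell(U-\lambda)b\|^2\le2\kappa^2\|b\|^2 .
\]
So one of the $n$ terms is at most $C\kappa^2/n$. At this scale we use
(\ref{quiet}) and $\ell\|\Pi_\ell(U-\lambda)\|\le\kappa$, and find that
(\ref{field}) is at most $C_\delta(n^{-1/2}+\|\omega_Lg\|)$. Inserting this in
(\ref{hardyloc}),
\[
\sum_yr^{-5/2}|\Theta_y|^2\le4\|\omega_\ell\Theta/r\|^2+\ell^{-1/2}\|\Theta/r\|^2
\le C_\delta\big(n^{-1/2}+\|\omega_Lg\|^2\big).
\]
Since $C_\delta$ does not depend on $n$, it suffices to take $n$ large. \done

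We can now pass from eigenvectors to level correlations. Fix a smooth function
$\varphi\ge0$ of compact support, and put
\[
\Phi=\exp\Big[-\sum_j\varphi(N\theta_j/2\pi)\Big].
\]
Convergence of $\E\Phi$, for every such $\varphi$, to its value $\Phi_\infty$
for the renewal process (\ref{rods}) implies convergence in distribution.
From here on constants may also depend on $\varphi$.

\stmt{Lemma 6}{Let $U$ depend on $s\in[0,1]$ in one of two ways:
{\rm(i)} $W=1$ and $q$ moves linearly between two $M$-regular configurations;
{\rm(ii)} $q$ is fixed and $W=e^{isB}$. Then $\frac d{ds}\E\Phi\to0$ as
$N\to\infty$, uniformly in $s$ and in the path.}

\noindent{\it Proof.} The $M$-regular configurations form a convex set, so the
preceding lemmas apply along both paths. Let $\sum'$ denote a sum over pairs
$j\ne k$ whose unfolded levels lie in the support of $\varphi$. By (\ref{sep})
there are at most $C$ such pairs. Put
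$\Omega_{xy}=\psi_j(x)\psi_k(y)-\psi_k(x)\psi_j(y)$ and
\[
{\cal D}=\E\,{\sum}'\sum_x\Big[u_j(x)u_k(x)+N^2\sum_yr^{-5/2}|\Omega_{xy}|^2\Big].
\]
We show that ${\cal D}\to0$, and then that the derivative is at most
$C{\cal D}$.

Use the vector (\ref{wedge}), for which $\Theta_y=\Omega_{xy}$ and
$N^2\|g\|^2\le Cu_j(x)$. When the conclusion of Lemma 5 fails at
$(x,\theta_j)$ we use (\ref{hardy}) instead. By (\ref{palm}) these cases
contribute at most $C\delta$, because there are $N$ sites and the range of
$\theta$ has length $O(1/N)$. Hence
\[
{\cal D}\le C\delta+C_\delta\,\E\,{\sum}'\sum_{x,y}u_j(x)\,\omega_L^2\,u_k(y).
\]
The sum over $x,y$ is at most $CL\sum_x[u_j(x)^2+u_k(x)^2]$. By rotation
invariance, the expectation is at most $CLN^{-1}\sum_x\E\sum_ju_j(x)^2$. This
tends to zero by Lemma 3. Since $\delta$ is arbitrary, ${\cal D}\to0$.

Now fix $x\ne y$, write $\partial_x=\partial/\partial\phi_x$, and define
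\[
\{G,H\}=\partial_xG\,\partial_yH-\partial_yG\,\partial_xH,\qquad
\rho_j=\psi_j(y)/\psi_j(x).
\]
By (\ref{harnack}), $c/r\le|\rho_j|\le Cr$. We have
\[
\{\theta_j,\theta_k\}=u_j(x)u_k(x)\big(|\rho_k|^2-|\rho_j|^2\big),\qquad
|\Omega_{xy}|^2=u_j(x)u_k(x)|\rho_j-\rho_k|^2 .
\]
Also $\{\theta_j,H\}=u_j(x)\dot H$, where the dot denotes the derivative
$\partial_y-|\rho_j|^2\partial_x$ along the curve $\theta_j={\rm const}$.

Suppose that a smooth function $P_j$ of the phases is attached to each level.
The form $\sum_jP_j(\partial\Phi/\partial\theta_j)\,d\theta_j$ does not depend
on the labeling, so it is defined on the whole torus of $(\phi_x,\phi_y)$. The
integral of its exterior derivative vanishes. Antisymmetrizing the term with
second derivatives of $\Phi$, we obtain
\begin{equation}\label{stokes}
\Big|\E\sum_j\frac{\partial\Phi}{\partial\theta_j}\{\theta_j,P_j\}\Big|
\le CN^2\,\E\,{\sum}'\,|\{\theta_j,\theta_k\}|\,|P_j-P_k| .
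\end{equation}
In both cases we will write the velocity of a level in terms of such brackets.

In case (i), put
\[
A_{xy}=\Big[1-\frac{\sin^2(a\Delta/2)}{\sin^2\frac{q_x-q_y}2}\Big]^{1/2}.
\]
Then $S_{xx}=\prod_{y\ne x}A_{xy}$. By Cauchy's determinant formula, the
principal minor of $S$ on a set $I$ is $\prod_{x\in I}S_{xx}$ times the product
of $A_{xy}^{-2}$ over the pairs in $I$. Therefore
\begin{equation}\label{LY}
\tau:=\det(1-e^{-i\theta}SZ)=\sum_I\ \prod_{x\in I}\big(-e^{i(\phi_x-\theta)}\big)
\prod_{x\in I,\ y\notin I}A_{xy}.
\end{equation}
For a fixed pair $x,y$, split $\tau=\tau_0+\tau_x+\tau_y+\tau_{xy}$ according to
which of the two sites belong to $I$. Put $t_x=\tau_x+\tau_{xy}$ and
$t_y=\tau_y+\tau_{xy}$. At the simple zero $\theta=\theta_j$, implicit
differentiation gives $u_j(x)=-it_x/\partial_\theta\tau$ and
$|\rho_j|^2=t_y/t_x$. Moreover
$\partial_xt_x=it_x$, $\partial_yt_y=it_y$ and
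$\partial_xt_y=\partial_yt_x=i\tau_{xy}$. Hence
\[
\{\theta_j,\log|\rho_j|^2\}=u_j(x)\,\frac{i(\tau_x+\tau_y)}{t_x}
=\frac{\tau_x+\tau_y}{\partial_\theta\tau}.
\]
Since $\tau_x+\tau_y=\partial\tau/\partial\log A_{xy}$, we conclude that
\[
\frac{d\theta_j}{ds}=-\sum_{x<y}\frac{d\log A_{xy}}{ds}\,
\{\theta_j,\log|\rho_j|^2\},
\]
where the bracket and $\rho_j$ refer to the pair $x,y$. Regularity gives
$A_{xy}\ge c$ and $|dq_x/ds|\le2M\Delta$, and so
$|d\log A_{xy}/ds|\le Cr^{-3}$. For positive $t,t'$ one has
\[
(t+t')\,|\log(t/t')|\le|t-t'|\,\big(2+|\log(t/t')|\big).
\]
Take $t=|\rho_j|$, $t'=|\rho_k|$ and $P_j=\log|\rho_j|^2$. The summand in
(\ref{stokes}) is then at most $C|\Omega_{xy}|^2\log(1+r)$. This proves the
bound $C{\cal D}$ in case (i).

In case (ii), $d\theta_j/ds=\sum_{x,y}B_{xy}\overline{\psi_j(x)}\psi_j(y)$. A
diagonal term contributes $B_{xx}\E\,\partial_x\Phi=0$. For $x\ne y$, let
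$n_j=e_y-\bar\rho_je_x$, which is orthogonal to $\psi_j$. Let $G_j$ be the
inverse of $1-\lambda_jU^*$ on $\psi_j^\perp$, and put
\[
m_j=\langle n_j,G_jn_j\rangle .
\]
Then $\re m_j=\|n_j\|^2/2\ge1/2$. Normalize the eigenvector by $\psi(x)=1$ and
differentiate $\psi=\lambda_jU^*\psi$ along the curve $\theta_j={\rm const}$.
This gives $(1-\lambda_jU^*)\dot\psi=-i\rho_jn_j$, and so
\[
\dot\rho_j=\langle n_j,\dot\psi\rangle=-im_j\rho_j .
\]
Cramer's rule, applied to (\ref{eig}) without row $x$, shows that on this curve
$1/\rho_j=c_0+c_1e^{i\phi_y}$ with constant coefficients. Thus
$m_j=c_1e^{i\phi_y}\rho_j$ and $\dot m_j=-im_j(m_j-1)$. Consequently the
function
\[
P_j=i\rho_j\Lambda(m_j),\qquad
\Lambda(m)=\frac{\log m}{m-1}=\int_0^1\frac{dt}{1+t(m-1)},
\]
satisfies $\dot P_j=\rho_j$. In other words,
$\{\theta_j,P_j\}=\overline{\psi_j(x)}\psi_j(y)$.

To compare $P_j$ with $P_k$, take any $g\perp\psi_j$ and add to $G_jg$ a
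multiple of $\psi_j$, so that the resulting vector $\Theta$ vanishes at $x$. By
(\ref{hardy}), $|\langle n_j,G_jg\rangle|=|\Theta_y|\le Cr\|g\|$. Since $G_j$ is
normal, $\|G_jn_j\|=\|G_j^*n_j\|\le Cr$. The resolvent identity
\[
\langle n_k,G_jn_j\rangle-\langle G_k^*n_k,n_j\rangle
=(\lambda_j-\lambda_k)\langle G_k^*n_k,U^*G_jn_j\rangle
\]
and $\|n_j-n_k\|=|\rho_j-\rho_k|$ now give
$|m_j-m_k|\le Cr|\rho_j-\rho_k|+Cr^2/N$ for the pairs in $\sum'$. Both
$\Lambda$ and $\Lambda'$ are bounded by $2$ on $\re m\ge1/2$. Hence
$|P_j-P_k|\le Cr^3(|\rho_j-\rho_k|+1/N)$, and
\[
N^2|\{\theta_j,\theta_k\}|\,|P_j-P_k|
\le Cr^4\big(N^2|\Omega_{xy}|^2+u_j(x)u_k(x)\big).
\]
Multiplying by $|B_{xy}|\le r^{-8}$ and summing, we obtain the bound
$C{\cal D}$ in case (ii) as well. \done

It remains to find one regular configuration for which $\E\Phi$ is close to
$\Phi_\infty$. Here we use the self-duality theorem of Ruijsenaars
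\cite{Ruijsenaars}, in the form given by Feh\'er and Klim\v c\'\i k \cite{FK}.
For $\det Z=1$ the matrix $SZ$ is, up to a diagonal conjugation, the Lax matrix
of their system with coupling $\pi a/N<\pi/N$. Its phase space completes to
$\mathbb{CP}^{N-1}$. The gaps between the eigenphases of the Lax matrix are, up
to a constant factor, action variables for an effective Hamiltonian action of
the $(N-1)$-torus. They fill the same simplex as the gaps between the
positions, namely
\[
{\cal S}_N=\Big\{(s_1,\dots,s_N):\ s_j\ge a,\ \sum_js_j=N\Big\}
\]
in units of $\Delta$. Liouville measure projects to Lebesgue measure in the
actions. We need only the following consequence, which is also the starting
point of \cite{BGS}: {\it if the gaps of $q$ are uniform on ${\cal S}_N$ and
independent of the phases, then the unfolded spacings of $SZ$ are uniform on
${\cal S}_N$, up to cyclic relabeling.}

Such a random $q$ is rarely regular. We overcome this by comparing two
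exponential rates. Let $\bar\Phi$ be the average of $\Phi$ over rigid rotations
of the spectrum. For every fixed $q$ we have $\E\Phi=\E\bar\Phi$. When all
spacings are at least $a$,
\[
\bar\Phi=\frac1N\sum_jH(s_{j-m},\dots,s_{j+m})
\]
with $m$ fixed. Here $H$ is the integral of $\Phi$ as the origin crosses the
$j$th gap. It is a Lipschitz function with $0\le H\le s_j$. If
$s_j=a+(1-a)E_j$, with independent standard exponential variables $E_j$, then
$\E H=\Phi_\infty$, by the construction of the stationary renewal process. The
terms of the sum are then finitely dependent and have exponential tails. The
uniform law on ${\cal S}_N$ is obtained by replacing $E_j$ with
$NE_j/\sum_iE_i$, which changes $\bar\Phi$ by at most $C|1-N^{-1}\sum_iE_i|$.
Chernoff's bound therefore gives, for each $\delta>0$, a number
$I_\delta>0$ such that
\begin{equation}\label{conc}
\PP\big(|\bar\Phi-\Phi_\infty|>\delta\big)\le e^{-I_\delta N}
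\end{equation}
for large $N$, the probability being over both $q$ and the phases.

Next write $q_x=\Delta[ax+(1-a)Y_x]$, where $Y_1<\dots<Y_{N-1}$ are ordered
independent uniform points of $[0,N]$ and $Y_N=N$. Fix an integer $n\ge2$, and
cut $[0,N]$ into intervals of integer lengths $n_i\in[n,2n]$. Consider the
event that each interval contains exactly $n_i$ of the $N$ points. By
Stirling's bounds, its probability is
\[
\frac{N!}{N^N}\prod_i\frac{n_i^{n_i}}{n_i!}\ge(e\sqrt{2n})^{-N/n},
\]
and on it $|Y_x-x|\le2n$ for all $x$. The contraction
$Y_x\mapsto(1-1/n)Y_x+x/n$ multiplies volumes by $(1-1/n)^{N-1}$. It maps this
event into the set of $M'$-regular configurations, where
$M'=\max(M,2n/(1-a))$. For $n$ large enough, depending on $\delta$ but not on
$N$, that set therefore has probability at least $e^{-I_\delta N/2}$. By
(\ref{conc}) it contains a configuration $\hat q$ for which, with $W=1$,
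\[
|\E\Phi-\Phi_\infty|\le\delta+e^{-I_\delta N/2}.
\]

Now take $q$ and $B$ as in the Theorem. By Lemma 6(ii) we may replace $B$ by
zero, changing $\E\Phi$ by $o(1)$. Once $B=0$, the smallness condition holds
for every value of the regularity constant. So Lemma 6(i), with $M'$ in place
of $M$, allows us to replace $q$ by $\hat q$, again at a cost $o(1)$. Hence
$\limsup|\E\Phi-\Phi_\infty|\le\delta$ for every $\delta>0$. This proves the
convergence of the point process.

The number variance and the spacing distribution now follow. By (\ref{sep})
the number of unfolded levels in a fixed interval is bounded uniformly in $N$,
so its moments converge. The spacings (\ref{rods}) have mean one and variance
$(1-a)^2$, and renewal theory \cite{Cox} gives
\[
\Sigma^2(s)=(1-a)^2s+O(1).
\]
For the empirical spacings, note that $N^{-1}\sum_j(s_j-s)_+$ is the fraction
of points $t$ of the unfolded circle for which $[t,t+s]$ contains no level. It
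is the average over rotations of the same fraction computed in a window
$0\le t\le T$. The latter is a bounded continuous function of the point
process. In the limit process it converges in mean to
$\int(s'-s)_+\,p(s')\,ds'$ as $T\to\infty$, by ergodicity. Letting first $N$
and then $T$ tend to infinity, we see that $N^{-1}\sum_j(s_j-s)_+$ converges in
mean to this integral. These are convex functions of $s$ with a differentiable
limit, so their derivatives converge in probability. This is the convergence
of the empirical spacing distribution. The last assertion of the Theorem
follows from Lemma 3, and the proof is complete.

The result has a second reading. Up to a trivial factor, (\ref{LY}) is the
Lee--Yang polynomial \cite{LY} of a ferromagnetic Ising ring in independent
imaginary fields. For equally spaced $q$ the couplings $-\frac12\log A_{xy}$
behave as $a^2/(4|x-y|^2)$ when $1\ll|x-y|\ll N$, and the Theorem gives the
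local distribution of the zeros. Two questions are left open. We have not
treated large perturbations $W$. Nor have we treated $a>1$, where the laws
predicted in \cite{BGS} are no longer renewal processes. In both cases the
positivity (\ref{pos}) is not available.

In summary, we have determined the limiting level statistics of a
one-parameter microscopic circular ensemble. As $a$ goes from $0$ to $1$ they
pass from the Poisson sequence to equal spacing. For each intermediate value
the levels repel and the number variance is linear. The entire limiting
process, and not only its qualitative features, is independent of sufficiently
small short-range changes of the model.

\end{document}
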